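\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\ub}{\mathrm{UB}}
\newcommand{\lb}{\mathrm{LB}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}

\title{Arbitrarily Tight Bounds on the Influence in Independent Cascade Models in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic bounds on the influence in the independent cascade model, such as the nonbacktracking bounds of Abbe, Kulkarni and Lee, can miss the true value by a factor linear in the number $n$ of nodes. This paper gives upper and lower bounds that are within a factor $1+\eps$ of each other on every directed network. They are computed deterministically in time $\exp(O(\sqrt n\log^7(n/\eps)))$, up to a polynomial factor. The same relative accuracy holds for each infection probability, however small, so two-terminal network reliability has a deterministic subexponential approximation scheme. We also give tunable bounds. They cost $\exp(\widetilde O(\sqrt N))$, and their gap is controlled by the probability that the outbreak exceeds $N$ nodes. The main step shows that the random set of open edges can be replaced by a union of $\widetilde O(\sqrt n)$ sparse sets of polylogarithmic independence.
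\end{abstract}

\section{Introduction}

In the independent cascade model \cite{KKT}, an infection starts from a set of seeds and crosses each edge of a network with a prescribed probability. The expected size of the outbreak is the \emph{influence} of the seeds. It is the objective in viral marketing and a basic measure of risk in an epidemic, and computing it exactly is \#P-hard \cite{CWW}.

Randomized estimation is well understood. Monte Carlo simulation approximates the influence in polynomial time. Feng, Fu and Guo \cite{FFG} recently obtained a randomized polynomial-time relative approximation of the probability that a given node is infected, which is the two-terminal reliability problem. These estimates are correct only with high probability. A separate line of work seeks bounds that hold with certainty.

Spectral upper bounds were given in \cite{DGM,LSV}, and path-based lower bounds in \cite{KJL}. Abbe, Kulkarni and Lee \cite{AKL} proved that two message passing recursions, NB-UB and NB-LB, bound the influence from above and below on every network. They later extended the method to $r$-nonbacktracking walks \cite{AKL2}. Lokhov and Saad \cite{LS} showed that dynamic message passing also gives an upper bound; see \cite{PK} for a recent survey and higher-order variants. These methods are fast, but they have no accuracy guarantee on general networks. Indeed, NB-UB and NB-LB can each be wrong by a factor $\Omega(n)$ on $n$ nodes (Section~\ref{sec:examples}).

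The tunable versions in \cite{AKL} gain accuracy by exact computation on part of the problem, at a cost that can be exponential in the tuning parameter. Exact algorithms are efficient for bounded pathwidth or treewidth \cite{NN,Poz}, or when there are few cuts \cite{PB}, and they take exponential time in general. To our knowledge, no deterministic algorithm running in time $2^{o(n)}$ was known to approximate the influence within $1+\eps$ on all networks.

We give such an algorithm. For every network, seed set $S_0$ and $\eps\in(0,1]$, it computes bounds
\[
\sigma^-\le\sigma(S_0)\le\sigma^+\le(1+\eps)\,\sigma^-
\]
on the influence $\sigma(S_0)$, in time $\exp(O(\sqrt n\log^7(n/\eps)))$ times a polynomial in the input length (Theorem~\ref{thm:main}). The network may be dense and contain cycles, and the transmission probabilities are arbitrary. The guarantee also holds node by node, which gives a deterministic subexponential counterpart of the scheme in \cite{FFG}. In addition, we give a tunable pair of bounds with an explicit error guarantee at every setting (Theorem~\ref{thm:tunable}). The improvement is in worst-case accuracy and asymptotic cost. Our algorithms do not run in polynomial time and are not meant to compete with message passing in speed.

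\section{Background}

Let $V$ be a set of $n\ge2$ nodes. We let $E$ be the set of all ordered pairs of distinct nodes and give absent edges probability zero. An undirected network is represented by pairs of opposite edges. The edge $(u,v)$ has \emph{tail} $u$ and \emph{head} $v$. For $x\in[0,1]^E$, we write $\omega\sim x$ if the set $\omega\subseteq E$ contains each edge $e$ independently with probability $x_e$. Edges in $\omega$ are \emph{open}. For $S\subseteq V$, let $R_\omega(S)\supseteq S$ be the set of nodes reachable from $S$ along edges of $\omega$.

\begin{definition}[Independent cascade model, live-arc form]
The model is given by transmission probabilities $\cP\in[0,1]^E$ and a nonempty seed set $S_0\subseteq V$. The infected set is $R_\omega(S_0)$, where $\omega\sim\cP$. The infection probabilities and the influence are
\[
p(v)=\prob(v\in R_\omega(S_0)),\qquad \sigma(S_0)=\sum_{v\in V}p(v).
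\]
\end{definition}

All inputs are rational, and $L$ denotes their total bit length. We write $\log$ for the logarithm to base $2$. We use two classical correlation inequalities; the first is the product case of the FKG inequality.

\begin{thm}[Harris \cite{Har}; van den Berg and Kesten \cite{BK}]\label{thm:corr}
Let $\omega\sim x$. Any two increasing events $\mathcal A,\mathcal B$ satisfy $\prob(\mathcal A\cap\mathcal B)\ge\prob(\mathcal A)\prob(\mathcal B)$. The probability that there are edge-disjoint open paths from $S$ to $u$ and from $w$ to $v$ is at most $\prob(u\in R_\omega(S))\,\prob(v\in R_\omega(\{w\}))$.
\end{thm}

A random bit string is \emph{$t$-wise independent} if any $t$ or fewer of its bits are jointly uniform. Such a string of length $s$ can be drawn uniformly from an explicit list of at most $(2s)^t$ strings \cite{ABI}.

\begin{thm}[Bazzi \cite{Baz}]\label{thm:bazzi}
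There is a constant $c$ with the following property. Let $\eta\in(0,1/2]$ and $t\ge c\log^2(m/\eta)$. For every DNF formula with at most $m$ terms, the probabilities of being satisfied by a $t$-wise independent string and by a uniform string differ by at most $\eta$.
\end{thm}

\section{Tight bounds on the influence}

The set of open edges is a union of independent sparse sets, called \emph{sprinklings} in percolation theory \cite{Gri}. Suppose that one sprinkling carries a fraction slightly below $n^{-1/2}$ of the remaining randomness. We show in Section~\ref{sec:chains} that, with high probability, every infected node can then be reached using only logarithmically many of its edges. Infection is therefore described by a small DNF formula in that sprinkling, and Theorem~\ref{thm:bazzi} lets us generate the sprinkling from few random bits.

Section~\ref{sec:space} repeats this step, following the iterated replacement scheme of Ajtai and Wigderson \cite{AW}; see also \cite{IMZ} for generators of polynomial seed length obtained from restrictions. This already approximates the influence. Sections~\ref{sec:levels} and~\ref{sec:alg} obtain relative accuracy at every node, and Section~\ref{sec:tunable} gives the tunable bounds.

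\subsection{Chains of closed edges}\label{sec:chains}

We begin with the effect of opening a single edge. The next lemma is a variant of the square-root bounds on pivotal edges in \cite{MS,AKN,OS}. It depends on the number of nodes that an exploration discovers, and not on the number of edges it examines. A family of node sets is \emph{increasing} if it is closed under taking supersets.

\begin{lemma}\label{lem:pivot}
Let $K\ge1$ be an integer, let $S\subseteq V$, and let $\cU$ be an increasing family containing every $X\subseteq V$ with $|X\setminus S|>K$. Let $\omega\sim x$ and $q=\prob(R_\omega(S)\in\cU)$. For every $\Lambda\ge1$,
\[
\sum_{e\in E}x_e\,\prob\bigl(R_\omega(S)\notin\cU,\ R_{\omega\cup\{e\}}(S)\in\cU\bigr)
\le\tfrac32\sqrt{(K+1)\Lambda}\,\bigl(q+\exp(-\Lambda)\bigr).
\]
\end{lemma}

\begin{proof}
Put $f(\omega)=\one[R_\omega(S)\in\cU]$ and $\omega_e=\one[e\in\omega]$. The term indexed by $e$ equals
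\[
x_e(1-x_e)\,\E\bigl[f(\omega\cup\{e\})-f(\omega\setminus\{e\})\bigr]=\E[f\cdot(\omega_e-x_e)].
\]
Explore $\omega$ starting from $X=S$. As long as $X\notin\cU$ and some edge from $X$ to $V\setminus X$ is unexamined, examine the first such edge, and add its head to $X$ if it is open. The exploration determines $f$. Given its history, the unexamined edges retain their original law. Hence the sum in the lemma equals $\E[fY]$, where
\[
Y=\sum_{e\text{ examined}}(\omega_e-x_e).
\]
We may assume that $q>0$.

For $a>0$ we have $\E[(1+a)^{\omega_e}\exp(-ax_e)]=(1+ax_e)\exp(-ax_e)\le1$. The product of these factors over the examined edges is thus a supermartingale. At most $K+1$ examined edges are open, and $\ln(1+a)\ge a-a^2/2$. It follows that
\[
\E\exp(aY)\le\exp\bigl(a^2(K+1)/2\bigr).
\]
By Jensen's inequality, the left side is at least $q\exp(a\,\E[Y\mid f=1])$. Therefore
\[
\E[fY]\le\frac{q\ln(1/q)}a+\frac{a(K+1)q}2 .
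\]
Applying $\ln y\le y$ to $y=\exp(-\Lambda)/q$ gives $q\ln(1/q)\le\Lambda q+\exp(-\Lambda)$. Now take $a=\sqrt{\Lambda/(K+1)}$.
\end{proof}

Next we consider sequences of closed edges in which each edge restarts the cascade from a node gained through the previous one.

\begin{definition}[Chain]
Fix $\omega\subseteq E$ and $S\subseteq V$. For edges $e_i=(u_i,v_i)$, $1\le i\le k$, set
\[
C_{-1}=\emptyset,\qquad C_0=R_\omega(S),\qquad C_i=R_\omega(C_{i-1}\cup\{v_i\}).
\]
The sequence is a \emph{$k$-chain for $(\omega,S)$} if $u_i\in C_{i-1}\setminus C_{i-2}$ and $v_i\notin C_{i-1}$ for every $i$. It is \emph{$K$-small} if $|C_{k-1}\setminus S|\le K$.
\end{definition}

The edges of a chain are distinct, and every chain is $n$-small. We count chains by conditioning on successive clusters, as in Menshikov's treatment of pivotal edges \cite{Men,Gri}.

\begin{lemma}\label{lem:chains}
Let $K\ge1$ and $k\ge\ln n$ be integers. For every $S\subseteq V$ and $\omega\sim x$,
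\[
\E\sum_{(e_1,\dots,e_k)}x_{e_1}\cdots x_{e_k}\le2n\bigl(3k\sqrt K\bigr)^k,
\]
where the sum is over the $K$-small $k$-chains for $(\omega,S)$.
\end{lemma}

\begin{proof}
Fix $t\in V$ and let $\cU=\{X:t\in X\text{ or }|X\setminus S|>K\}$. For $y\in[0,1]^E$ and $S'\supseteq S$, draw $\omega\sim y$ and put $a_0(y,S')=\prob(R_\omega(S')\in\cU)$. For $i\ge1$, let $a_i(y,S')$ be the expected sum of $y_{e_1}\cdots y_{e_i}$ over the $i$-chains for $(\omega,S')$ with $C_{i-1}\notin\cU$ and $C_i\in\cU$. A $K$-small $k$-chain for $(\omega,S)$ with $v_k=t$ meets these two conditions. It therefore suffices to prove $a_k(x,S)\le2(3k\sqrt K)^k$ and sum over $t$.

Let $y^C$ be obtained from $y$ by setting to zero all edges with tail in $C$. We claim that, for $i\ge1$,
\begin{equation}\label{eq:rec}
a_i(y,S')=\sum_{C\notin\cU}\prob(R_\omega(S')=C)\sum_{u\in C,\ v\notin C}y_{uv}\,a_{i-1}(y^C,C\cup\{v\}).
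\end{equation}
The event $R_\omega(S')=C$ depends only on edges with tail in $C$. Given this event, the set $\omega'$ of open edges with tail outside $C$ satisfies $\omega'\sim y^C$. No open edge leaves $C$, so $R_\omega(X)=R_{\omega'}(X)$ for every $X\supseteq C$. Consequently, a chain with first edge $(u,v)$ is continued by exactly those $(i-1)$-chains for $(\omega',C\cup\{v\})$ that have no tail in $C$. These have the same weight under $y$ and $y^C$, while the other chains have weight zero under $y^C$. Finally, $C_{i-1}\notin\cU$ implies $C_0\notin\cU$. This proves \eqref{eq:rec}.

Set $\Lambda=2k\ln n$ and $\kappa=3k\sqrt K$, so that $\Lambda\ge1$ and $\kappa\ge\frac32\sqrt{(K+1)\Lambda}$. Lemma~\ref{lem:pivot} applies to every $S'\supseteq S$ and gives $a_1\le\kappa(a_0+n^{-2k})$. We show by induction on $i$ that, for all $y$ and $S'\supseteq S$,
\[
a_i(y,S')\le\kappa^i\bigl(a_0(y,S')+n^{2i-2k}\bigr).
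\]
This is clear for $i=0$. For $i\ge1$, insert the bound for $i-1$ into \eqref{eq:rec}. The terms containing $a_0$ add up to $a_1(y,S')$, by \eqref{eq:rec} with $i=1$. Since $|E|\le n^2-1$,
\[
a_i\le\kappa^{i-1}\bigl(a_1+|E|\,n^{2i-2-2k}\bigr)
\le\kappa^i\bigl(a_0+(1+|E|\,n^{2i-2})n^{-2k}\bigr)
\le\kappa^i\bigl(a_0+n^{2i-2k}\bigr).
\]
Taking $i=k$ gives $a_k\le2\kappa^k$.
\end{proof}

Chains are the only obstruction to reaching every infected node with few sprinkled edges. For $\omega,T\subseteq E$, let $D_j(\omega,T,S)$ be the set of nodes reachable from $S$ by a walk in $\omega\cup T$ with at most $j$ steps outside $\omega$.

\begin{lemma}\label{lem:short}
If $R_{\omega\cup T}(S)\ne D_{k-1}(\omega,T,S)$, then $T$ contains a $k$-chain for $(\omega,S)$ with $C_{k-1}\subseteq D_{k-1}(\omega,T,S)$.
\end{lemma}

\begin{proof}
Write $D_j=D_j(\omega,T,S)$ and $D_{-1}=\emptyset$. Some edge of $\omega\cup T$ leaves $D_{k-1}$, so there is a node $t\in D_k\setminus D_{k-1}$. Take a walk from $S$ to $t$ with exactly $k$ steps outside $\omega$, and call them $(u_1,v_1),\dots,(u_k,v_k)$ in order. Then $v_i\notin D_{i-1}$ and $u_i\notin D_{i-2}$, since otherwise $t\in D_{k-1}$. By induction along the walk, $u_i\in C_{i-1}$ and $C_i\subseteq D_i$. These edges therefore form the required chain.
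\end{proof}

\subsection{Sprinkled sample spaces}\label{sec:space}

In each round we divide the odds of every edge by $1+\rho$ and compensate with a sprinkling.

\begin{definition}[Sprinkled sample space]\label{def:space}
Let $x\in[0,1]^E$ be rational, and let $K\ge1$ and $k\ge4\log n$ be integers. Put
\[
\eta=2^{-k},\qquad \rho=\frac1{6k\lceil\sqrt K\rceil},\qquad B=\frac{3k}\rho .
\]
Let $x^{(0)}_e=1$ if $x_e>1-\eta/n^2$, and let $x^{(0)}_e=x_e$ otherwise. For $1\le i\le B$, define
\[
x^{(i)}_e=\frac{x^{(0)}_e}{x^{(0)}_e+(1+\rho)^i(1-x^{(0)}_e)},\qquad
r^{(i)}_e=\frac{\rho x^{(i)}_e}{1+\rho x^{(i)}_e}.
\]
Independently for each $i$, draw a $c'k^4$-wise independent string of $2k|E|$ bits from the explicit list, where $c'$ is a sufficiently large integer constant. Read it as integers $Z_e\in\{0,\dots,4^k-1\}$, and let $T_i=\{e:Z_e<\lfloor4^kr_e^{(i)}\rfloor\}$. The multiset $\Omega(x,K,k)$ consists of the sets
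\[
\{e:x_e^{(0)}=1\}\cup T_1\cup\dots\cup T_B,
\]
one for each choice of the $B$ strings.
\end{definition}

Edges with $x_e=0$ never occur in these sets. Each round has $2^{O(k^5)}$ outcomes, so
\begin{equation}\label{eq:size}
|\Omega(x,K,k)|\le\exp\bigl(O(\sqrt K\,k^7)\bigr).
\end{equation}
The multiset can be listed in time polynomial in this bound and the input length.

\begin{thm}\label{thm:space}
Let $S,\Gamma\subseteq V$, and let $F$ be one of the following functions of $\omega\subseteq E$.
\begin{enumerate}
\item[(a)] $F(\omega)=\one\bigl[R_{A'\cup\omega}(R_{A\cup\omega}(S))\cap\Gamma\ne\emptyset\bigr]$, where $A,A'\subseteq E$ and $K\ge n$.
\item[(b)] $F(\omega)=\one[R_\omega(S)\cap\Gamma=\emptyset]\,z^{|R_\omega(S)\setminus S|}$, where $z>0$ and $z^K\le2^{-k}$.
\end{enumerate}
Then the average of $F$ over $\Omega(x,K,k)$ differs from $\E_{\omega\sim x}F(\omega)$ by at most
\[
\Delta(K,k):=144\,n^2k^2\lceil\sqrt K\rceil\,2^{-k}.
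\]
\end{thm}

\begin{proof}
For $0\le i\le B$, let $H_i=T_1\cup\dots\cup T_i\cup\omega^{(i)}$, where $\omega^{(i)}\sim x^{(i)}$ is independent of the sprinklings. The total variation distance between $H_0$ and $\omega\sim x$ is at most $\eta$. We have $(1+\rho)^B\ge2^{3k}$ and $\eta\le n^{-4}$, so every edge with $x^{(0)}_e<1$ satisfies $x_e^{(B)}\le n^2\eta^2\le\eta/n^2$. Thus $H_B$ is within distance $\eta$ of a uniform element of $\Omega(x,K,k)$. Since $\Delta(K,k)=8n^2B\eta$, it suffices to prove
\begin{equation}\label{eq:step}
|\E F(H_i)-\E F(H_{i-1})|\le7n^2\eta\qquad(1\le i\le B).
\end{equation}

Condition on $T_1,\dots,T_{i-1}$, and put $\xi=T_1\cup\dots\cup T_{i-1}\cup\omega^{(i)}$. Then $H_i=\xi\cup T_i$. The definitions give
\[
1-x_e^{(i-1)}=(1-x_e^{(i)})(1-r_e^{(i)}),
\]
so $H_{i-1}$ has the law of $\xi\cup T^*$ for an independent $T^*\sim r^{(i)}$. Below, $T$ stands for either $T_i$ or $T^*$. We need two facts.

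\emph{Chains are unlikely.} The set $T$ is independent of $\xi$. Any $k$ distinct edges $e_1,\dots,e_k$ all lie in $T$ with probability at most $\prod_jr^{(i)}_{e_j}\le\rho^k\prod_jx^{(i)}_{e_j}$; for $T_i$ this event involves only $2k^2$ bits. For any fixed $A\subseteq E$, we have $A\cup\xi\sim y$ for a vector $y\ge x^{(i)}$. Lemma~\ref{lem:chains} therefore gives, for any fixed $S'\subseteq V$,
\begin{equation}\label{eq:nochain}
\prob\bigl(T\text{ contains a $K$-small $k$-chain for }(A\cup\xi,S')\bigr)
\le2n\bigl(3\rho k\sqrt K\bigr)^k\le2n\eta .
\end{equation}

\emph{Short formulas do not distinguish $T_i$ from $T^*$.} Consider a monotone DNF formula in the events $\{e\in T\}$, with at most $2k$ variables per term. It has at most $(|E|+1)^{2k}\le2^{k^2}$ distinct terms. Written in the bits of the integers $Z_e$, each term becomes at most $2^{4k^2}$ terms. By Theorem~\ref{thm:bazzi}, making these bits fully independent changes the acceptance probability by at most $\eta$, provided that $c'$ is large enough. Removing the rounding of $r^{(i)}$ changes it by at most $|E|4^{-k}\le\eta$. The acceptance probabilities under $T_i$ and $T^*$ thus differ by at most $2\eta$. The same holds for negations of such formulas and for averages of these.

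We now approximate $F(\xi\cup T)$ by a function $F_\xi(T)$ that is of this kind for each fixed $\xi$. In case (a), $F(\xi\cup T)=1$ exactly when there is a node $y$ with
\[
y\in R_{A\cup\xi\cup T}(S)\quad\text{and}\quad R_{A'\cup\xi\cup T}(\{y\})\cap\Gamma\ne\emptyset .
\]
Define $F_\xi(T)$ by replacing these two sets with $D_{k-1}(A\cup\xi,T,S)$ and $D_{k-1}(A'\cup\xi,T,\{y\})$. This is a monotone DNF formula with at most $2k-2$ variables per term. There are $n+1$ replacements in all, and every chain is $K$-small. By Lemma~\ref{lem:short} and \eqref{eq:nochain},
\[
\E|F(\xi\cup T)-F_\xi(T)|\le2n(n+1)\eta\le3n^2\eta .
\]

In case (b), put $D=D_{k-1}(\xi,T,S)$ and $F_\xi(T)=\one[D\cap\Gamma=\emptyset]\,z^{|D\setminus S|}$. Let $\Gamma'$ contain each node outside $S$ independently with probability $1-z$; this is the ghost field of percolation theory \cite{AB}. Then
\[
F_\xi(T)=\E_{\Gamma'}\one[D\cap(\Gamma\cup\Gamma')=\emptyset],
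\]
which is an average of negated monotone DNF formulas with at most $k-1$ variables per term. Moreover, $0\le F(\xi\cup T)\le F_\xi(T)\le1$. If the two functions differ, Lemma~\ref{lem:short} leaves two possibilities. Either $|D\setminus S|>K$, in which case $F_\xi(T)\le\eta$, or $T$ contains a $K$-small $k$-chain for $(\xi,S)$. So again
\[
\E|F(\xi\cup T)-F_\xi(T)|\le\eta+2n\eta\le3n^2\eta .
\]

In both cases, the left side of \eqref{eq:step} is at most $2\cdot3n^2\eta+2\eta\le7n^2\eta$.
\end{proof}

\noindent\textbf{Remark.} Take $A=A'=\emptyset$, $\Gamma=\{v\}$, $K=n$ and $k=O(\log(n/\eps))$. The average over $\Omega(\cP,n,k)$ then gives each $p(v)$ within $\eps/n$. Since $\sigma(S_0)\ge1$, it gives the influence within a factor $1\pm\eps$. The sample space does not depend on the seeds, so a single list of graphs serves all seed sets.

\subsection{Cascades that backtrack by at most one level}\label{sec:levels}

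An infection probability can be far smaller than $1/|\Omega|$. To capture it, we sort the nodes by their infection probabilities, as Feng, Fu and Guo \cite{FFG} do in their randomized algorithm, and use one sample space for each scale.

Nodes with $p(v)=0$ can be found by a graph search and deleted, so assume that there are none. Suppose for now that we are given \emph{guesses} $g_v$ with
\begin{equation}\label{eq:guess}
p(v)\le g_v\le\min\{1,4p(v)\}.
\end{equation}
They will be supplied in the proof of Theorem~\ref{thm:main}. Put $\theta=\eps/10$ and $M=\lceil4n^2/\theta\rceil$. The \emph{level} $\lev(v)$ is the integer $j\ge0$ with $M^{-j-1}<g_v\le M^{-j}$. Seeds have level $0$. By \eqref{eq:guess} and the Harris inequality, respectively,
\begin{equation}\label{eq:level}
\tfrac14M^{-\lev(v)-1}\le p(v)\le M^{-\lev(v)},\qquad
\prob\bigl(v\in R_\omega(\{w\})\bigr)\le\frac{p(v)}{p(w)} .
\end{equation}

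\begin{definition}[Staged cascade]
Let $h=1+\max_v\lev(v)$. Define the \emph{blocks} $E_j$ and the sets of \emph{jumps} $J_j$ by
\begin{align*}
E_j&=\{(u,v)\in E:\lev(v)=j,\ |\lev(u)-j|\le1\},\\
J_j&=\{(u,v)\in E:\lev(v)=j,\ \lev(u)\le j-2\}.
\end{align*}
The edges \emph{allowed at stage $j$} are those of $E_{j-1}\cup E_j\cup J_j$. For $\omega\subseteq E$, set
\[
X_{-1}=S_0,\qquad X_j=R_{\omega\cap(E_{j-1}\cup E_j\cup J_j)}(X_{j-1})\quad(0\le j\le h).
\]
\end{definition}

Call a walk \emph{staged} if its steps can be assigned nondecreasing stages at which they are allowed. Then $X_h$ is the set of endpoints of open staged walks from $S_0$.

\begin{lemma}\label{lem:staged}
For $\omega\sim\cP$ and every $v\in V$, we have $(1-\theta)p(v)\le\prob(v\in X_h)\le p(v)$.
\end{lemma}

\begin{proof}
The upper bound is immediate. Say that a path \emph{drops} if it visits a node $u$ and later a node $w$ with $\lev(u)\ge\lev(w)+2$.

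A path that does not drop is staged. To see this, assign to each edge the largest level $j$ seen up to and including its head. The head has level $j$ or $j-1$. In the first case the edge is in $E_j\cup J_j$. In the second case its tail has level $j-1$ or $j$, so the edge is in $E_{j-1}$.

Hence, if $v$ is infected and $v\notin X_h$, some open simple path from $S_0$ to $v$ drops. It contains edge-disjoint paths from $S_0$ to $u$ and from $w$ to $v$. By Theorem~\ref{thm:corr} and \eqref{eq:level}, this has probability at most
\[
\sum_{u,w:\ \lev(u)\ge\lev(w)+2}p(u)\,\frac{p(v)}{p(w)}\le\frac{4n^2}M\,p(v)\le\theta p(v).\qedhere
\]
\end{proof}

Choose the least integer $k\ge4\log n$ with $8n^3M^3\Delta(n,k)\le\theta$. Then $k=O(\log(n/\eps))$. Let $\Omega_j=\Omega(\cP\one_{E_j},n,k)$, where $\cP\one_{E_j}$ agrees with $\cP$ on $E_j$ and vanishes elsewhere. Let $\mu_j$ be the following law of $\omega$. For each $i<j$, the set $\omega\cap E_i$ is uniform in $\Omega_i$. Every other edge $e$ is open with probability $\cP_e$. All these choices are independent. In particular, $\mu_0$ is the original law.

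\begin{lemma}\label{lem:relative}
For every $v\in V$, we have $(1-2\theta)p(v)\le\mu_h(v\in X_h)\le(1+\theta)p(v)$.
\end{lemma}

\begin{proof}
We prove by induction on $j=0,\dots,h-1$ that, for all $v$,
\begin{equation}\label{eq:block}
|\mu_{j+1}(v\in X_h)-\mu_j(v\in X_h)|\le\theta p(v)/n .
\end{equation}
At most $n$ blocks are nonempty, and $\mu_{j+1}=\mu_j$ if $E_j=\emptyset$. So \eqref{eq:block} and Lemma~\ref{lem:staged} give the result. For the same reason, the induction hypothesis implies that $\mu_j(u\in X_h)\le2p(u)$ for all $u$.

Condition on $\xi=\omega\setminus E_j$. This set has the same law under $\mu_j$ and $\mu_{j+1}$, and it is independent of $\omega\cap E_j$ under both. The block $E_j$ is allowed only at stages $j$ and $j+1$. Hence $\one[v\in X_h]$, as a function of $\omega\cap E_j$, has the form in Theorem~\ref{thm:space}(a), with
\[
S=X_{j-1},\qquad A=\xi\cap(E_{j-1}\cup J_j),\qquad A'=\xi\cap(E_{j+1}\cup J_{j+1}).
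\]
Here $\Gamma$ is the set of nodes $y$ such that stages $j+2,\dots,h$, started from $\{y\}$, reach $v$. All four sets are determined by $\xi$. The two conditional probabilities therefore differ by at most $\Delta(n,k)$. They are equal if the function is constant.

Suppose that it is not constant. By monotonicity, there is a staged walk from $S_0$ to $v$ in $\xi\cup E_j$ that uses an edge of $E_j$. The first such edge is used at a stage at most $j+1$, and its tail has level at least $j-1$. The part of the walk before this edge shows that the following event occurs.
\begin{quote}
$\mathcal A$: some node of level at least $j-1$ is reached from $S_0$ by a staged walk in $\xi$ whose edges all have heads of level at most $j+1$.
\end{quote}
The part of the walk after its last node of level at most $j+1$ gives a second event.
\begin{quote}
$\mathcal B$: the node $v$ is reached from some node of level at most $j+1$ by a walk in $\xi$ whose edges all have heads of level at least $j+2$.
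\end{quote}
Walks of length zero are permitted in both. Under $\mu_j$, the sets of open edges with different head levels are independent, so $\mathcal A$ and $\mathcal B$ are independent. The edges that determine $\mathcal B$ still have their original law. By \eqref{eq:level},
\begin{align*}
\mu_j(\mathcal A)&\le\sum_{u:\ \lev(u)\ge j-1}\mu_j(u\in X_h)\le2nM^{1-j},\\
\mu_j(\mathcal B)&\le\sum_{w:\ \lev(w)\le j+1}\frac{p(v)}{p(w)}\le4nM^{j+2}p(v).
\end{align*}
The left side of \eqref{eq:block} is thus at most $8n^2M^3\Delta(n,k)\,p(v)\le\theta p(v)/n$.
\end{proof}

\subsection{Algorithm for the bounds}\label{sec:alg}

The support of $\mu_h$ can be too large to enumerate. We process it stage by stage, remembering only the current infected set and the most recent block. The following lemma keeps the list of infected sets short. It combines the approximate inclusion--exclusion of Linial and Nisan \cite{LN} with the reduction of a sample space under linear constraints \cite{KM}.

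\begin{lemma}\label{lem:compress}
Let $\gamma\in(0,1/3]$ and $d=\lceil\sqrt n\rceil\lceil\log(2/\gamma)\rceil$. Given a list of subsets of $V$ with nonnegative rational weights $w$, one can find nonnegative weights $w'$ on at most $(n+1)^d$ of them, with the same total, such that for every $\Gamma\subseteq V$,
\[
\exp(-3\gamma)\sum_{Y\cap\Gamma\ne\emptyset}w(Y)\le\sum_{Y\cap\Gamma\ne\emptyset}w'(Y)\le\exp(3\gamma)\sum_{Y\cap\Gamma\ne\emptyset}w(Y).
\]
The time is polynomial in $(n+1)^d$ and the bit length of the list.
\end{lemma}

\begin{proof}
Let $w'\ge0$ be a basic feasible solution, supported on the list, of
\begin{equation}\label{eq:moments}
\sum_{Y\supseteq I}w'(Y)=\sum_{Y\supseteq I}w(Y)\qquad(I\subseteq V,\ |I|\le d).
\end{equation}
It can be found by linear programming. Its support is no larger than the number of equations, which is at most $(n+1)^d$. The equation for $I=\emptyset$ preserves the total.

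The Chebyshev polynomial $Q_d$ satisfies $|Q_d|\le1$ on $[-1,1]$, and
\[
Q_d(1+1/n)\ge\tfrac12(1+n^{-1/2})^d\ge2^{d/\sqrt n-1}\ge1/\gamma.
\]
Put $\pi(t)=1-Q_d(1+(1-t)/n)/Q_d(1+1/n)$. Then $\pi(0)=0$, and $|\pi(t)-1|\le\gamma$ for $1\le t\le n$. Since $\pi$ has degree $d$, the function $Y\mapsto\pi(|Y\cap\Gamma|)$ is a linear combination of the indicators $\one[I\subseteq Y]$ with $|I|\le d$. Its weighted sum is therefore the same under $w$ and $w'$. The two sums in the lemma thus agree within a factor $(1+\gamma)/(1-\gamma)\le\exp(3\gamma)$.
\end{proof}

Algorithm~\ref{alg:main} maintains weights on states $(Y,\tau)$, where $Y\subseteq V$ is the current infected set and $\tau$ is the open part of the last block. The operation \textsc{Compress} applies Lemma~\ref{lem:compress} with $\gamma=\theta/(6n^2)$, separately for each value of $\tau$.

\begin{algorithm}[ht]
\caption{Staged upper and lower bounds}\label{alg:main}
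\begin{algorithmic}
\State \textbf{Input:} $\cP$, $S_0$, $\eps$, and guesses satisfying \eqref{eq:guess}
\State \textbf{Initialize:} compute the levels, and put weight $1$ on $(S_0,\emptyset)$
\For{$j=0,\dots,h$ such that some node has level $j-1$ or $j$}
  \For{$(u,v)\in J_j$}
    \State From each $(Y,\tau)$ with $u\in Y$, move a fraction $\cP_{uv}$ of its weight to $(Y\cup\{v\},\tau)$
    \State \textsc{Compress}
  \EndFor
  \State Split the weight of each $(Y,\tau)$ equally among $(R_{\tau\cup\tau'}(Y),\tau')$, for $\tau'\in\Omega_j$
  \State \textsc{Compress}
\EndFor
\State Let $\hat p(v)$ be the total weight of the states with $v\in Y$
\State \textbf{Output:} $\lb(v)=\hat p(v)/(1+3\theta)$ and $\ub(v)=\hat p(v)/(1-3\theta)$, for all $v$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Main theorem]\label{thm:main}
There is a deterministic algorithm that, given any independent cascade model on $n$ nodes and $\eps\in(0,1]$, computes numbers satisfying
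\[
\lb(v)\le p(v)\le\ub(v)\le(1+\eps)\lb(v)\qquad\text{for every }v\in V,
\]
in time $\exp(O(\sqrt n\log^7(n/\eps)))\poly(L)$. In particular, $\sigma^-=\sum_v\lb(v)$ and $\sigma^+=\sum_v\ub(v)$ satisfy
\[
\sigma^-\le\sigma(S_0)\le\sigma^+\le(1+\eps)\sigma^- .
\]
\end{thm}

\begin{proof}
Deleted nodes receive $\lb(v)=\ub(v)=0$, and the problem is trivial if only one node remains. We first analyze Algorithm~\ref{alg:main} with valid guesses, and then supply them.

\medskip\noindent\textbf{Accuracy.}
Stage $j$ adds only nodes of levels $j-1$ and $j$, whereas the jumps in $J_j$ have tails of level at most $j-2$. The jumps may therefore be processed first, once each. Skipped stages have no allowed edges. So, without \textsc{Compress}, the algorithm would return $\hat p(v)=\mu_h(v\in X_h)$.

At any point of the run, consider the value of $\hat p(v)$ that would result if no further compression took place. Only \textsc{Compress} changes this value. Fix $\tau$ and the outcomes of all later jumps and blocks. The map from the current set $Y$ to the final set preserves unions. Hence there is a set $\Gamma$ such that the final set contains $v$ exactly when $Y\cap\Gamma\ne\emptyset$. Apply Lemma~\ref{lem:compress}, average over the later outcomes, and sum over $\tau$. This shows that one compression changes the value by a factor between $\exp(-3\gamma)$ and $\exp(3\gamma)$.

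There are at most $|E|+2n\le2n^2$ compressions. Together with Lemma~\ref{lem:relative}, this gives
\[
(1-3\theta)p(v)\le\exp(-\theta)(1-2\theta)p(v)\le\hat p(v)\le\exp(\theta)(1+\theta)p(v)\le(1+3\theta)p(v).
\]
The claimed inequalities follow, because $(1+3\theta)/(1-3\theta)\le1+\eps$.

\medskip\noindent\textbf{Computational complexity.}
Every remaining $p(v)$ is at least the product of the positive transmission probabilities, so $h=O(L)$. Put $s=(n+1)^d$ and $s'=\max_j|\Omega_j|$. By \eqref{eq:size}, both are at most $\exp(O(\sqrt n\log^7(n/\eps)))$. At most $ss'$ states survive a compression, and there are $O(n^2)$ steps.

To bound the bit lengths, keep all weights over a common denominator. A jump multiplies this denominator by that of $\cP_{uv}$, and a block multiplies it by $|\Omega_j|$. For each $\tau$, a compression multiplies it by the absolute value of a subdeterminant of the $0/1$ system \eqref{eq:moments}, which is at most $s^s$. The weights sum to $1$, so all bit lengths are polynomial in $L$, $s$ and $s'$. One run thus meets the stated time bound.

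\medskip\noindent\textbf{The guesses.}
We use annealing, as in \cite{JSV} and the first version of \cite{FFG}. Start by replacing every positive transmission probability with $1$. All nodes are then infected, and $g_v=1$ is valid. Decrease the probabilities to their true values, one edge at a time and by a factor of at most $2$ per step. This takes $O(L)$ steps.

As a function of one transmission probability, $p(v)$ is affine with nonnegative coefficients. A step therefore changes it to some $p'(v)\in[p(v)/2,p(v)]$. Before each step, run Algorithm~\ref{alg:main} with $\eps=1$ and take $\min\{1,\ub(v)\}$ as the new guess. This number lies in $[p(v),2p(v)]\subseteq[p'(v),4p'(v)]$, so \eqref{eq:guess} holds after the step. When the true probabilities are reached, run the algorithm with the given $\eps$.
\end{proof}

\subsection{Tunable bounds}\label{sec:tunable}

Part (b) of Theorem~\ref{thm:space} gives cheaper bounds that are valid on every network and accurate when large outbreaks are rare. Let $W=|R_\omega(S_0)\setminus S_0|$ be the number of infected nodes other than the seeds. Enumerating the outbreaks with $W\le N$ takes time $n^{O(N)}$. The next theorem replaces $N$ by $\sqrt N$ in the exponent, up to logarithmic factors.

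\begin{thm}\label{thm:tunable}
There is a deterministic algorithm that, given any independent cascade model, an integer $1\le N\le n$ and $\delta\in(0,1/2]$, computes $\lb_N(v)\le p(v)\le\ub_N(v)$ with
\[
\ub_N(v)-\lb_N(v)\le\prob(W>N)+\delta\qquad\text{for every }v\in V,
\]
in time $\exp(O(\sqrt N\log^8(n/\delta)))\poly(L)$. Their sums bound $\sigma(S_0)$ with a gap of at most $n(\prob(W>N)+\delta)$.
\end{thm}

\begin{proof}
Put $z=1-1/(2N)$ and $\ell=\lceil\log(2/\delta)\rceil$. For integers $w\ge0$, define
\[
\psi(w)=1-(1-z^w)^\ell=\sum_{j=1}^\ell(-1)^{j+1}\binom\ell jz^{jw}\in[0,1].
\]
If $w\le N$, then $1-z^w\le1/2$, so $\psi(w)\ge1-\delta/2$. Let
\[
\alpha=\E\,\psi(W),\qquad\beta_v=\E\bigl[\one[v\notin R_\omega(S_0)]\,\psi(W)\bigr].
\]
Then $\alpha-\beta_v\le p(v)\le1-\beta_v$ and $1-\alpha\le\prob(W>N)+\delta/2$.

Choose the least integer $k\ge4\log n$ with $2^\ell\Delta(2Nk,k)\le\delta/8$, and put $K=2Nk$. We have $k=O(\log(n/\delta))$, and $(z^j)^K\le2^{-k}$ for every $j\ge1$. The integrands of $\alpha$ and $\beta_v$ are therefore linear combinations of functions from Theorem~\ref{thm:space}(b), with $\Gamma=\emptyset$ and $\Gamma=\{v\}$ respectively. The coefficients have total absolute value at most $2^\ell$. Hence the averages $\hat\alpha$ and $\hat\beta_v$ over $\Omega(\cP,K,k)$ are within $\delta/8$ of $\alpha$ and $\beta_v$. Output
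\[
\lb_N(v)=\hat\alpha-\hat\beta_v-\delta/4,\qquad\ub_N(v)=1-\hat\beta_v+\delta/8 .
\]
These are valid bounds. Their gap is $1-\hat\alpha+3\delta/8\le1-\alpha+\delta/2\le\prob(W>N)+\delta$. The running time follows from \eqref{eq:size}.
\end{proof}

\noindent\textbf{Remark.} For a large seed set, the same proof can be applied to the reversed network with $S=\{v\}$ and $\Gamma=S_0$. Then $W$ is replaced by the number of other nodes that have an open path to $v$. Any of our intervals can also be intersected, node by node, with those of \cite{AKL,AKL2,LS}, so the result need never be weaker than theirs.

\section{Examples}\label{sec:examples}

Two simple networks show that the recursions of \cite{AKL} admit no guarantee like that of Theorem~\ref{thm:main}. Both have a single seed $s$ and a size parameter $t\ge2$. Listed edges have probability $1$ unless stated otherwise.

\subsection{Upper bounds}

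Take an edge $s\to a$ of probability $1/t$, and edges $a\to b_i\to c\to d_i$ for $1\le i\le t$. Here $n=2t+3$ and $\sigma(\{s\})=3+2/t$. Both NB-UB and dynamic message passing combine the $t$ messages entering $c$ as if they were independent. They assign $1-(1-1/t)^t>1/2$ to $c$ and to every $d_i$, so their bounds exceed $t/2$. The network is acyclic, so excluding walks that contain longer cycles does not address this error.

\subsection{Lower bounds}

Take a path $s\to a\to b\to c$ and edges $c\to d_i$ for $1\le i\le t$. Add edges of probability $1/t$ from $s$ to $c$ and to $t$ further leaves. Here $n=2t+4$ and $\sigma(\{s\})=t+5$. NB-LB orders the nodes by distance from $s$ and discards backward edges, so it discards $b\to c$ and returns $5+1/t$. Its tunable version treats an initial segment of this order exactly. It returns the same value as long as the segment has at most $t+3$ nodes, which is more than half of the network.

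\section{Conclusion}

The influence and every infection probability can be enclosed deterministically within a factor $1+\eps$ on any network, in time exponential in $\sqrt n$ up to logarithmic factors in the exponent. We have not optimized these factors, and they make the algorithms impractical as stated. Whether deterministic polynomial or quasi-polynomial time suffices remains open. For the influence, the square root comes from the number of rounds in Definition~\ref{def:space}. Quasi-polynomial time would follow if a sprinkling carrying an inverse polylogarithmic fraction of the randomness could be generated from polylogarithmically many bits.

\begin{thebibliography}{99}
\small
\bibitem{AKL} E.~Abbe, S.~Kulkarni, and E.~J. Lee. Nonbacktracking bounds on the influence in independent cascade models. In \emph{NIPS}, 2017. arXiv:1706.05295.
\bibitem{AKL2} E.~Abbe, S.~Kulkarni, and E.~J. Lee. Generalized nonbacktracking bounds on the influence in independent cascade models. \emph{J. Mach. Learn. Res.}, 21:1--36, 2020.
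\bibitem{AB} M.~Aizenman and D.~J. Barsky. Sharpness of the phase transition in percolation models. \emph{Comm. Math. Phys.}, 108, 1987.
\bibitem{AKN} M.~Aizenman, H.~Kesten, and C.~M. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. \emph{Comm. Math. Phys.}, 111, 1987.
\bibitem{AW} M.~Ajtai and A.~Wigderson. Deterministic simulation of probabilistic constant depth circuits. In \emph{FOCS}, 1985.
\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7, 1986.
\bibitem{Baz} L.~M.~J. Bazzi. Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.}, 38(6):2220--2272, 2009.
\bibitem{BK} J.~van den Berg and H.~Kesten. Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.}, 22, 1985.
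\bibitem{CWW} W.~Chen, C.~Wang, and Y.~Wang. Scalable influence maximization for prevalent viral marketing in large-scale social networks. In \emph{KDD}, 2010.
\bibitem{DGM} M.~Draief, A.~Ganesh, and L.~Massouli\'e. Thresholds for virus spread on networks. \emph{Ann. Appl. Probab.}, 18, 2008.
\bibitem{FFG} W.~Feng, Y.~Fu, and H.~Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.
\bibitem{Gri} G.~Grimmett. \emph{Percolation}. Springer, second edition, 1999.
\bibitem{Har} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.
\bibitem{IMZ} R.~Impagliazzo, R.~Meka, and D.~Zuckerman. Pseudorandomness from shrinkage. In \emph{FOCS}, 2012.
\bibitem{JSV} M.~Jerrum, A.~Sinclair, and E.~Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM}, 51, 2004.
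\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.
\bibitem{KJL} J.~Khim, V.~Jog, and P.-L. Loh. Computing and maximizing influence in linear threshold and triggering models. In \emph{NIPS}, 2016.
\bibitem{KM} D.~Koller and N.~Megiddo. Constructing small sample spaces satisfying given constraints. \emph{SIAM J. Discrete Math.}, 7, 1994.
\bibitem{LSV} R.~Lemonnier, K.~Scaman, and N.~Vayatis. Tight bounds for influence in diffusion networks and application to bond percolation and epidemiology. In \emph{NIPS}, 2014.
\bibitem{LN} N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10, 1990.
\bibitem{LS} A.~Y. Lokhov and D.~Saad. Scalable influence estimation without sampling. arXiv:1912.12749, 2019.
\bibitem{Men} M.~V. Menshikov. Coincidence of critical points in percolation problems. \emph{Soviet Math. Dokl.}, 33, 1986.
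\bibitem{MS} E.~F. Moore and C.~E. Shannon. Reliable circuits using less reliable relays. \emph{J. Franklin Inst.}, 262, 1956.
\bibitem{NN} K.~Nakamura and M.~Nishino. Linear-time exact computation of influence spread on bounded-pathwidth graphs. arXiv:2604.13526, 2026.
\bibitem{OS} R.~O'Donnell and R.~A. Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.}, 37, 2007.
\bibitem{Poz} M.~Po\v{z}ar. Exact greedy influence maximization in linear time on bounded-treewidth graphs. arXiv:2609.19960, 2026.
\bibitem{PK} M.~Po\v{z}ar and M.~Kr\'esz. Fast and scalable influence estimation in the independent cascade model: a unified framework. arXiv:2610.32502, 2026.
\bibitem{PB} J.~S. Provan and M.~O. Ball. Computing network reliability in time polynomial in the number of cuts. \emph{Oper. Res.}, 32(3), 1984.
\end{thebibliography}

\end{document}
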